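# Feedback Increases the Covert Capacity of the Common-Output AWGN Channel at Positive Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-length covert communication over an additive white Gaussian noise (AWGN) channel whose output is seen by both the receiver and the eavesdropper, with a long secret key and average error probability $\epsilon\in(0,1)$. We prove that output feedback strictly increases the covert capacity, under every Kullback-Leibler constraint $\delta>0$ and every variational distance constraint $0<\delta<1-\epsilon$. For variational distance, we determine the feedback capacity exactly as $\delta\to0$. In that limit, tolerating errors multiplies the capacity by $1/(1-\epsilon)$ without feedback and by $e^{c^2/2}$ with feedback, where $c^2$ is the $\epsilon$-quantile of the chi-squared law with three degrees of freedom. We also obtain exact formulas at fixed $\delta$, for small $\epsilon$ and for messages made of many packets with errors counted per packet. The results extend to finite common-output channels in the square-root regime.

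## I. Introduction

A covert code must be decodable by its receiver while its output remains hard to tell from noise. Over AWGN channels and non-degenerate discrete memoryless channels (DMCs), such a code carries on the order of $\sqrt n$ nats in $n$ channel uses [1]–[3]. The best constant is the covert capacity. For vanishing error probability, it is known under Kullback-Leibler (KL) divergence [2], [3] and under variational distance [4], [5]. For binary-input DMCs under maximal error probability, the second-order terms are known as well [4], [6].

A fixed *average* error probability $\epsilon$ changes the first-order term, because the transmitter may give up on some messages and stay silent [4, Appendix A]. Bouette, Luzzi and Bloch [7] studied this effect for an AWGN channel whose output is common to the receiver and the eavesdropper. Under a KL constraint $\delta$, they placed the covert capacity between $\sqrt{\delta/(1-\epsilon)}$ and $\sqrt\delta/(1-\epsilon)$. Their code is padded with all-zero codewords, as in the analysis of long-term power constraints in [8, Theorem 77].

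That code chooses blindly when to stay silent. In the same model, output feedback would show the transmitter all the evidence that the eavesdropper has collected. We ask what this knowledge is worth.

Classical results suggest that it is worth nothing to first order. Feedback does not increase the capacity of a DMC [9]. Under a long-term power constraint, where all-zero codewords also defeat the strong converse, the AWGN $\epsilon$-capacity is the same with and without feedback [10]. The gain in [11] requires variable-length codes, and the gain in [12] is of second order.

We show that covert communication behaves differently. With a common output and a long key, feedback strictly increases the first-order covert capacity of fixed-length codes at every positive $\epsilon$, for KL divergence and, when $\epsilon+\delta<1$, for variational distance. For variational distance we find the exact feedback capacity in three regimes:

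1. every $\epsilon\in(0,1)$, as $\delta\to0$;
2. every $\delta\in(0,1)$, for all sufficiently small $\epsilon$;
3. all positive $\epsilon,\delta$ with $\epsilon+\delta<1$, for per-packet error in the limit of many packets.

For a single message and general fixed $(\epsilon,\delta)$, we prove the strict gain and upper bounds but no exact formula. To our knowledge, neither the gain nor the feedback formulas have appeared before.

The converse uses the usual energy test [1], [5] and ignores causality once that test is in place. The main step is to show that causal policies nevertheless attain it. We build them from Brownian motion conditioned to end in an interval, using Doob's transform [13] and the Hopf–Cole substitution [14]. Controlled diffusions were used for feedback coding in [12], and hiding a drift in Brownian noise is the theme of Kyle's insider-trading model [15].

Section II fixes notation, and Section III states the model and results. Sections IV and V prove the upper and lower bounds. The appendices contain the coding lemma and the extension to DMCs.

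## II. Notation

Logarithms are natural, and $x^+=\max(x,0)$. We write $D(P\|Q)$ for KL divergence and $V(P,Q)=\sup_E|P(E)-Q(E)|$ for variational distance. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $t\in[0,1]$ we put $\bar t=1-t$. For $a>0$, let
$$\omega_a(x)=\Phi(x+a/2)-\Phi(x-a/2).$$
This function is even, strictly decreasing in $|x|$, and has integral $a$. Moreover, $\omega_a(0)=2\Phi(a/2)-1=V(\mathcal N(a,1),\mathcal N(0,1))$.

## III. System Model and Main Results

The receiver and the eavesdropper both observe
$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are independent and, after rescaling, standard normal. We set $\kappa=1/\sqrt2$, the only channel-dependent constant below.

The message $W=(W_1,\dots,W_N)$ consists of $N$ independent packets, each uniform on a set of size $M$. The legitimate parties share an independent key $K$, uniform on a finite set of unrestricted size. In a *feedback code*, $X_i$ is a function of $(W,K,Y^{i-1})$ and the estimate $\hat W$ is a function of $(Y^n,K)$. The code is public. Feeding back $Y^{i-1}$ reveals no output that the eavesdropper has not already seen. We require
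$$\frac1N\sum_{l=1}^N\mathbb P[\hat W_l\ne W_l]\le\epsilon,\qquad V(P_{Y^n},P_{Z^n})\le\delta. \tag{1}$$
With $M^*$ the supremum of the feasible $M$, define
$$L^{\rm fb}_{\epsilon,\delta}(N)=\liminf_{n\to\infty}\frac{N\ln M^*}{\sqrt n}.$$

The case $N=1$ is the ordinary average error probability, and we then write $L^{\rm fb}_{\epsilon,\delta}$. The corresponding capacity without feedback is $L_{\epsilon,\delta}$. Replacing $V$ by $D(P_{Y^n}\|P_{Z^n})$ in (1) defines $\tilde L^{\rm fb}_{\epsilon,\delta}$ and $\tilde L_{\epsilon,\delta}$. The last of these is the quantity studied in [7].

**Theorem 1 (Small $\delta$).** *Let $\epsilon\in(0,1)$, and let $c>0$ solve $\int_{-c}^c x^2\varphi(x)\,dx=\epsilon$. Then*
$$\lim_{\delta\to0}\frac{L^{\rm fb}_{\epsilon,\delta}}{\delta}=\kappa\sqrt{2\pi}\;e^{c^2/2},\qquad \lim_{\delta\to0}\frac{L_{\epsilon,\delta}}{\delta}=\frac{\kappa\sqrt{2\pi}}{1-\epsilon}.$$

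Here $c^2$ is the $\epsilon$-quantile of the chi-squared law with three degrees of freedom. The factors multiplying $\kappa\sqrt{2\pi}$ compare as follows.

| $\epsilon$ | $0.001$ | $0.01$ | $0.1$ | $0.5$ |
|---|---|---|---|---|
| without feedback | 1.001 | 1.010 | 1.111 | 2.000 |
| with feedback | 1.012 | 1.059 | 1.339 | 3.264 |

As $\epsilon\to0$, we have $e^{c^2/2}-1\sim(9\pi/16)^{1/3}\epsilon^{2/3}$, so feedback changes the order of the benefit obtained from errors. The ratio of the two limits is $\sqrt{2/\pi}\,\big(c+\Phi(-c)/\varphi(c)\big)$, which increases from $1$ to $\infty$ as $\epsilon$ goes from $0$ to $1$.

**Theorem 2 (Fixed $\delta$).** *Let $\epsilon,\delta>0$ with $\epsilon+\delta<1$. Then*
$$2\kappa\,\Phi^{-1}\!\Big(\frac12+\frac{\delta}{2(1-\epsilon)}\Big)=L_{\epsilon,\delta}<L^{\rm fb}_{\epsilon,\delta}\le2\kappa\,\Phi^{-1}\!\Big(\frac{1+\delta+\epsilon}{2}\Big).$$
*For each $\delta\in(0,1)$ there is $\epsilon_0(\delta)>0$ such that the last inequality is an equality for $0<\epsilon\le\epsilon_0(\delta)$.*

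For small $\epsilon$, feedback therefore exchanges error probability for variational distance one for one. The theorem also shows that the gain disappears as $\epsilon\to0$.

**Theorem 3 (Many packets).** *Let $\epsilon,\delta>0$ with $\epsilon+\delta<1$. The equation*
$$\int_{\mathbb R}(\omega_a(x)-\delta)^+\,dx=\epsilon a \tag{2}$$
*has a unique solution $a^*>0$. For every $N$ we have $L^{\rm fb}_{\epsilon,\delta}(N)\le\kappa a^*$, and $\lim_{N\to\infty}L^{\rm fb}_{\epsilon,\delta}(N)=\kappa a^*$.*

**Theorem 4 (KL divergence).** *For $\epsilon\in(0,1)$ and $\delta>0$,*
$$\tilde L_{\epsilon,\delta}<\tilde L^{\rm fb}_{\epsilon,\delta}\le\frac{\kappa\sqrt{2\delta}}{1-\epsilon}.$$
*For fixed $\epsilon$, the three quantities are asymptotically equivalent as $\delta\to0$.*

The right-hand side is the upper bound of [7], which is thus never attained without feedback. As $\delta\to0$, the relative gain from feedback vanishes under KL divergence and persists under variational distance.

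**Theorem 5 (DMCs).** *Consider a DMC with finite alphabets, output laws $P_x$ and innocent input $0$, whose output is seen by both the receiver and the eavesdropper. Assume that $P_x\ll P_0$ for all $x$ and that $P_0$ is not a mixture of the $P_x$, $x\neq0$. Then Theorems 1–4 hold with $P_{Z^n}=P_0^{\otimes n}$ and*
$$\kappa=\max_\mu\frac{\sum_x\mu_xD(P_x\|P_0)}{\sqrt{\chi^2\big(\sum_x\mu_xP_x\,\big\|\,P_0\big)}},$$
*where $\mu$ ranges over the distributions on the nonzero inputs.*

Up to a factor $\sqrt2$, this $\kappa$ is the vanishing-error constant of [2].

## IV. Proof of the Upper Bounds

The following lemma says that delivering a fraction $F$ of the message shifts the eavesdropper's energy statistic by at least $aF$.

**Lemma 1.** *Suppose that $0<\kappa a<L^{\rm fb}_{\epsilon,\delta}(N)$. There are random variables $B\sim\mathcal N(0,1)$ and $F\in\{0,\frac1N,\dots,1\}$ with $\mathbb EF\ge1-\epsilon$ such that*
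$$\mathbb P[B\le x<B+aF]\le\delta\quad\text{for all }x. \tag{3}$$
*Under the KL constraint, the same holds with (3) replaced by*
$$\mathbb Ef(B+aF)-\ln\mathbb Ee^{f(B)}\le\delta \tag{4}$$
*for all bounded, continuous, nondecreasing $f$. If $\kappa a$ is below the capacity without feedback, $B$ and $F$ can be taken independent.*

*Proof.* Take $a'>a$ and feasible codes with $N\ln M\ge\kappa a'\sqrt n$ for all large $n$. Let $g(y)=(y^2-1)/\sqrt2$ and define
$$S^{(n)}=\frac{\sum_ig(Y_i)}{\sqrt n},\quad B^{(n)}=\frac{\sum_ig(Z_i)}{\sqrt n},\quad A^{(n)}=\frac{\sum_iX_i^2}{\sqrt{2n}},\quad \imath=\sum_i\ln\frac{\varphi(Y_i-X_i)}{\varphi(Y_i)}.$$
With $\Gamma=\sum_iX_iZ_i$, expanding the squares gives
$$S^{(n)}-B^{(n)}=\frac{\imath}{\kappa\sqrt n}=A^{(n)}+\sqrt{2/n}\;\Gamma .$$

Since $Z_i$ is independent of $X_i$ and of the past, $\mathbb E\exp(\pm\lambda\Gamma-\frac{\lambda^2}2\sum_iX_i^2)=1$. Take $\lambda=n^{-1/6}$. By Markov's inequality, $|\Gamma|\le\frac\lambda2\sum_iX_i^2+n^{1/3}$ with probability at least $1-2e^{-n^{1/6}}$. Hence, for a deterministic sequence $\eta_n\to0$ and with probability tending to one,
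$$S^{(n)}\ge B^{(n)}+A^{(n)}-\eta_n(1+A^{(n)}),\qquad \frac{\imath}{\kappa\sqrt n}\le A^{(n)}+\eta_n(1+A^{(n)}). \tag{5}$$

Let $F^{(n)}$ be the largest element of $\{0,\frac1N,\dots,1\}$ with $aF^{(n)}\le A^{(n)}$. The law of $(W,K,Y^n)$ has density $e^{\imath}$ with respect to $P_W\otimes P_K\otimes P_{Z^n}$. For any fixed set of $j\ge1$ packets, it follows that
$$\mathbb P[\text{these packets are all correct},\ \imath\le\gamma]\le e^\gamma M^{-j}.$$
If $A^{(n)}<aj/N$ and (5) holds, then $\imath\le\kappa\sqrt n\,(aj/N+o(1))$, whereas $j\ln M\ge\kappa\sqrt n\,a'j/N$. A union bound over the sets of packets shows that the fraction of correct packets is at most $F^{(n)}$ with probability tending to one. Thus $\liminf\mathbb EF^{(n)}\ge1-\epsilon$.

By (5), we also have $S^{(n)}\ge B^{(n)}+aF^{(n)}-\eta_n(1+a)$ with probability tending to one. Pass to a subsequence along which $(B^{(n)},F^{(n)})$ converges in law to some $(B,F)$. By the central limit theorem, $B$ is standard normal. Under pure noise, $S^{(n)}$ has the law of $B^{(n)}$, so covertness gives
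$$\mathbb P[B+aF>x]\le\liminf\mathbb P[S^{(n)}>x]\le\mathbb P[B>x]+\delta .$$
This is (3). Likewise, (4) follows from the Donsker–Varadhan inequality $\mathbb Ef(S^{(n)})-\ln\mathbb Ee^{f(B^{(n)})}\le\delta$. Without feedback, $F^{(n)}$ is a function of $(W,K)$ and is independent of $B^{(n)}$. ∎

Any upper bound on the numbers $a$ in Lemma 1, multiplied by $\kappa$, bounds the corresponding capacity.

*Theorem 2.* Take $N=1$ and $x=a/2$. The event in (3) contains $\{F=1,\ |B|<a/2\}$. Hence $\omega_a(0)-\epsilon\le\delta$. Without feedback, independence gives $(1-\epsilon)\omega_a(0)\le\delta$. These are the two upper bounds.

*Theorem 3.* The probability in (3) is also at most $\mathbb P[x-a<B\le x]=\omega_a(x-a/2)$. Integrating over $x$ gives $a\,\mathbb EF\le\int\min(\omega_a,\delta)$, and therefore
$$\frac1a\int(\omega_a-\delta)^+\le\epsilon. \tag{6}$$
The left-hand side equals $\int(k_s-\delta)^+$, where $s=a^{-2}$ and $k_s(y)=\omega_a(ay)$ is the indicator of $[-\frac12,\frac12]$ convolved with $\mathcal N(0,s)$. It is continuous in $a$, vanishes for small $a$, and tends to $1-\delta$ as $a\to\infty$. Where it is positive, $\{k_s>\delta\}$ is an interval $(-y_0,y_0)$, and by the heat equation its derivative in $s$ is $k_s'(y_0)<0$. So (2) has a unique solution, and (6) is equivalent to $a\le a^*$.

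*Theorem 1.* Integration by parts gives $\int(\varphi-\varphi(c))^+=\int_{-c}^cx^2\varphi=\epsilon$. Fix $0<h<\varphi(c)$ and put $a=\delta/h$. As $\delta\to0$, we have $\omega_a/a\to\varphi$ pointwise. By Fatou's lemma, the lower limit of the left-hand side of (6) is at least $\int(\varphi-h)^+>\epsilon$. Hence $L^{\rm fb}_{\epsilon,\delta}\le\kappa\delta/h$ for small $\delta$. Now let $h\uparrow\varphi(c)$. The limit without feedback will follow from Theorem 2.

*Theorem 4.* By truncation, (4) extends to continuous nondecreasing $f$ of at most linear growth. The choice $f(x)=a(1-\epsilon)x$ gives $a^2(1-\epsilon)^2/2\le\delta$, which is the stated bound. For later use, let
$$f_a(x)=\ln\big(\epsilon+(1-\epsilon)e^{ax-a^2/2}\big).$$
Since $\mathbb Ee^{f_a(B)}=1$, independence shows that, whenever $0<\kappa a<\tilde L_{\epsilon,\delta}$,
$$d(a):=\epsilon\,\mathbb Ef_a(B)+(1-\epsilon)\,\mathbb Ef_a(B+a)\le\delta. \tag{7}$$

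## V. Proof of the Lower Bounds

### A. From Brownian policies to codes

The running energy statistic behaves like a Brownian motion whose drift is the normalized transmit power. Under a measure $\mathbb Q$, let $(S_t)_{0\le t\le1}$ be a standard Brownian motion. Let $\xi$ be an independent uniform variable on $[0,1]$, representing secret randomness.

A *policy* is a bounded nonnegative process $u$, predictable for the filtration $\sigma(\xi,S_s:s\le t)$. Define
$$A=\int_0^1u_t\,dt,\qquad \mathcal E_t=\exp\Big(\int_0^tu\,dS-\frac12\int_0^tu^2\,ds\Big),\qquad\Lambda=\mathbb E_{\mathbb Q}[\mathcal E_1\mid S].$$
Under $\mathbb P_u=\mathcal E_1\cdot\mathbb Q$, the process $S_t-\int_0^tu\,ds$ is a Brownian motion by Girsanov's theorem [13]. The variable $\Lambda$ is the eavesdropper's likelihood ratio. Put
$$V(u)=\tfrac12\mathbb E_{\mathbb Q}|\Lambda-1|,\qquad D(u)=\mathbb E_{\mathbb Q}[\Lambda\ln\Lambda],\qquad {\rm err}_N(u,a)=\frac1N\sum_{l=1}^N\mathbb P_u\Big[A<\frac{la}N\Big].$$

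**Lemma 2.** *If $V(u)<\delta$ and ${\rm err}_N(u,a)<\epsilon$, then $L^{\rm fb}_{\epsilon,\delta}(N)\ge\kappa a$. The same holds under the KL constraint with $D(u)$ in place of $V(u)$. If $u$ does not depend on $S$, no feedback is needed.*

The proof is in Appendix A. Policies can be mixed by using $\xi$ to choose among them. Under mixing, ${\rm err}_N$ and $\Lambda$ are linear, so $V$ is convex.

### B. Brownian motion conditioned on an interval

For $c>0$ and $t<1$, let
$$H(t,x)=\Phi\Big(\frac{c-x}{\sqrt{\bar t}}\Big)-\Phi\Big(\frac{-c-x}{\sqrt{\bar t}}\Big),\qquad\rho=-\partial_x\ln H .$$
Thus $H$ is the probability that a Brownian motion at $x$ at time $t$ ends in $(-c,c)$, and $-\rho$ is its drift when conditioned to do so. The function $H$ is even and decreasing in $|x|$, and $\rho$ is odd in $x$. Along a continuous path with $|x_1|\ne c$, we have $H(t,x_t)\to\mathbf 1\{|x_1|<c\}$ as $t\to1$.

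**Lemma 3.** *We have*
$$\big(\partial_t+\tfrac12\partial_x^2\big)\ln H=-\tfrac12\rho^2,\qquad\big(\partial_t+\tfrac12\partial_x^2\big)\rho=\rho\,\partial_x\rho, \tag{8}$$
$$0\le\partial_x\rho\le\frac1{\bar t},\qquad\text{and}\qquad \partial_x\rho\ge\frac1{\bar t}-\frac{2}{(|x|-c)^2}\quad\text{for }|x|>c. \tag{9}$$

*Proof.* The first identity follows from $\partial_tH+\frac12\partial_x^2H=0$, and the second by differentiating it.

Direct differentiation gives $\partial_x\rho=1/\bar t-v/\bar t^{\,2}$, where $v$ is the variance of $\mathcal N(x,\bar t)$ conditioned on $(-c,c)$. This gives the upper bound. Nonnegativity holds because $H$, a convolution of log-concave functions, is log-concave in $x$.

For $x>c$, the distance $z$ from the conditioned variable to $c$ has density proportional to $e^{-(x-c)z/\bar t}\,e^{-z^2/(2\bar t)}\mathbf 1\{z<2c\}$. It is therefore stochastically smaller than an exponential variable of mean $\bar t/(x-c)$. Hence $v\le2\bar t^{\,2}/(x-c)^2$. The case $x<-c$ is symmetric. ∎

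### C. Proof of Theorem 1

The policy listens to the noise and starts one short transmission at hazard rate $\partial_x\rho(t,S_t)$. If it never starts, the codeword is all-zero. For now $c>0$ is arbitrary, and all expectations are under $\mathbb Q$.

Fix $T<1$ and let
$$r_t=\exp\Big(-\int_0^t\partial_x\rho(s,S_s)\,ds\Big),\qquad \nu_t=-\dot r_t\,\mathbf 1\{t\le T\},\qquad I_T=\int_0^1\nu_t\,dS_t .$$
By (9), $\nu$ is bounded and nonnegative, and $r_1:=\lim_{t\to1}r_t$ vanishes on $\{|S_1|>c\}$.

By Itô's formula and (8), the drift of $r_t\rho(t,S_t)$ is zero. Since $\rho(0,0)=0$, we obtain the key identity
$$I_T=r_T\,\rho(T,S_T). \tag{10}$$
For Lipschitz $f$, we have $f(S_T)=\mathbb Ef(S_T)+\int_0^T\mathbb E[f'(S_T)\mid S_t]\,dS_t$. The Itô isometry and $\int_0^T\nu_t\,dt=1-r_T$ then give
$$\mathbb E[I_Tf(S_T)]=\mathbb E[(1-r_T)f'(S_T)]. \tag{11}$$
We apply (11) twice.

First take $f(x)=xH(T,x)$, so that $f'=H-\rho f$. By (10), the terms containing $r_T\rho f$ cancel, which leaves
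$$\mathbb E[r_TH(T,S_T)]=\mathbb Ef'(S_T)=T^{-1}\,\mathbb E[S_T^2H(T,S_T)].$$
Let $T\to1$. Since $r_1=0$ on $\{|S_1|>c\}$,
$$\mathbb Er_1=\mathbb E[r_1;|S_1|<c]=\int_{-c}^cx^2\varphi(x)\,dx. \tag{12}$$

Next take $f(x)=\max(-1,\min(1,x/c))$. By (11) and (12), as $T\to1$,
$$\mathbb E[I_Tf(S_T)]=\frac1c\,\mathbb E[1-r_T;|S_T|<c]\to\frac1c\int_{-c}^c(1-x^2)\varphi(x)\,dx=2\varphi(c).$$
By (10), $I_T$ has the sign of $S_T$, so
$$0\le|I_T|-I_Tf(S_T)\le|\rho(T,S_T)|\,(1-|S_T|/c)^+ .$$
For $|x|<c$, put $z=(c-|x|)/\sqrt{1-T}$. Then $H(T,x)\ge\Phi(c)-\frac12$ and $|\partial_xH(T,x)|\le\varphi(z)/\sqrt{1-T}$. The right-hand side above is therefore at most a constant times $z\varphi(z)$. It is bounded and tends to zero almost surely. Hence
$$\lim_{T\to1}\mathbb E|I_T|=2\varphi(c). \tag{13}$$

We now define the policy. Let $\tau=\inf\{t\le T:r_t\le\xi\}$, with $\inf\emptyset=\infty$. For $0<\eta\le1-T$, set
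$$u_t=\frac a\eta\,\mathbf 1\{\tau<t\le\tau+\eta\}.$$
If $\tau<\infty$, then $A=a$. Otherwise $A=0$ and $\mathcal E_1=1$. Thus ${\rm err}_1(u,a)=\mathbb Er_T$ for every $a$.

For fixed $T$ and $\eta$, the Itô isometry gives $\mathcal E_1=1+\int u\,dS+O(a^2)$ in $L^2$ as $a\to0$. Given $S$, the time $\tau$ has density $\nu$ on $[0,T]$. Integrating over $\xi$ yields
$$\Lambda=1+a\int_0^1\nu^\eta_t\,dS_t+O(a^2),\qquad\nu^\eta_t=\frac1\eta\int_{(t-\eta)^+}^t\nu_s\,ds .$$
As $\eta\to0$, $\nu^\eta\to\nu$ in $L^2(dt\otimes\mathbb Q)$. By (13),
$$\lim_{T\to1}\lim_{\eta\to0}\lim_{a\to0}\frac{V(u)}a=\varphi(c).$$

Finally, let $c$ be as in Theorem 1. Run the construction with some $0<c'<c$, and fix $h>\varphi(c')$. By (12), we can choose $T$ and $\eta$ so that ${\rm err}_1(u,a)<\epsilon$ and $V(u)<ha$ for all small $a$. Lemma 2 with $a=\delta/h$ gives $\liminf_{\delta\to0}L^{\rm fb}_{\epsilon,\delta}/\delta\ge\kappa/h$. Letting $h\downarrow\varphi(c')$ and $c'\uparrow c$ completes the proof. ∎

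### D. Proof of Theorem 2

The policies $u\equiv a$ and $u\equiv0$ have $({\rm err}_1,V)=(0,\omega_a(0))$ and $(1,0)$. Mixing them is the construction of [7]. By Lemma 2, it gives $L_{\epsilon,\delta}\ge\kappa a$ whenever $(1-\epsilon)\omega_a(0)<\delta$. This proves the formula for $L_{\epsilon,\delta}$. Feedback provides a point strictly below the segment joining these two.

**Lemma 4.** *There is a function $\beta:(0,\infty)\to(0,1)$, bounded away from zero on compact sets, with the following property. For each $a>0$, some sequence of policies satisfies ${\rm err}_1(u,a)\to\beta(a)$ and $\limsup V(u)\le\omega_a(0)-\beta(a)$.*

*Proof.* We first build a policy that may postpone its transmission at no cost in variational distance. We then cancel some postponed transmissions.

*An identity.* Let $U_t=S_t-a/2$. For any policy and $t<1$, define
$$z_t=\frac1{\bar t}\Big(a-\int_0^tu\,ds\Big),\qquad\Pi_t=\mathcal E_t\exp\big(-z_tU_t-\bar t\,z_t^2/2\big).$$
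Then $\Pi_0=1$, and Itô's formula gives
$$\dot z=\frac{z-u}{\bar t},\qquad d\Pi=\Pi\,(u-z)\Big(dS+\frac{U}{\bar t}\,dt\Big). \tag{14}$$
Say that the policy *finishes from* a stopping time $\sigma<1$ if $u_t=z_\sigma$ for $t>\sigma$. In that case $z$ and $\Pi$ are constant after $\sigma$. Hence $A=a$ and $\mathcal E_1=\Pi_\sigma e^{z_\sigma U_1}$.

*Postponing.* Fix $T<1$ and $p=\frac14e^{-a^2/8}(1-e^{-a^2/32})$. With probability $p$, the transmitter is *idle* and uses $u=0$. For this type, $p\Pi_t$ equals
$$p_t:=p\,e^{-aS_t/\bar t}.$$
Otherwise the transmitter is *active* and uses
$$u_t=z_t+\frac a{\bar t}\,\frac{p_t}{1-p_t},\qquad\text{so that}\qquad z_t=a-a\int_0^t\frac{p_s}{1-p_s}\,\frac{ds}{(1-s)^2}.$$
From now on, $z$ refers to the active type. Let $\sigma$ be the first time at which $z_t=0$, $p_t=\frac12$, or $t=T$. Both types follow these rules until $\sigma$ and then finish from $\sigma$. This defines a bounded nonnegative policy.

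By (14), up to time $\sigma$, the process $1-p_t$ and the process $(1-p)\Pi_t$ of the active type solve the same linear equation with the same initial value. They are therefore equal, and
$$\Lambda=p_\sigma\,e^{aU_1/(1-\sigma)}+(1-p_\sigma)\,e^{z_\sigma U_1}. \tag{15}$$
Thus $\Lambda>1$ exactly when $S_1>a/2$. Since $A=a$, we have $S_1\sim\mathcal N(a,1)$ under $\mathbb P_u$. It follows that $V(u)=\omega_a(0)$.

*Cancelling.* Let $E_T=\{|S_t-at/4|\le a/8\text{ for all }t\le T\}$. On this event, for $t\le T$,
$$p_t\le p\,e^{a^2/4}e^{-a^2/(8\bar t)}\le\frac14,\qquad\int_0^T\frac{p_s}{1-p_s}\frac{ds}{(1-s)^2}\le\frac{16p\,e^{a^2/8}}{a^2}\le\frac12 .$$
So on $E_T$ we have $\sigma=T$, $z_T\ge a/2$ and $U_T\le-a/8$. Also, $p_T\to0$ uniformly on $E_T$ as $T\to1$.

Modify the policy so that the idle type never transmits if $E_T$ occurs. The error probability becomes $p\,\mathbb Q(E_T)$, which tends to $\beta(a):=p\,\mathbb Q(E_1)$. The new likelihood ratio $\Lambda'$ equals $\Lambda$ off $E_T$. On $E_T$, it is obtained by replacing the first term of (15) with $p$.

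On $E_T\cap\{U_1\le-a/16\}$, we have
$$\Lambda\le1,\qquad\Lambda'\le p+e^{-a^2/32}\le1,\qquad\Lambda'-\Lambda\ge p-p_T .$$
The rest of $E_T$ requires $S_1-S_T>a/16$, so its $\mathbb Q$-probability tends to zero. Variational distance equals $\mathbb E_{\mathbb Q}(1-\Lambda)^+$, whose integrand lies in $[0,1]$. The modified policy therefore has $V\le\omega_a(0)-\beta(a)+o(1)$ as $T\to1$.

Finally, the Cameron–Martin formula and symmetry give $\mathbb Q(E_1)\ge e^{-a^2/32}\,\mathbb Q[\sup_t|S_t|\le a/8]$. This is bounded away from zero on compact sets of $a$. ∎

*Equality for small $\epsilon$.* Let $\epsilon_0$ be the smaller of $(1-\delta)/2$ and the infimum of $\beta$ over $\{a:\delta\le\omega_a(0)\le(1+\delta)/2\}$. Let $\epsilon\le\epsilon_0$ and $\delta<\omega_a(0)<\delta+\epsilon$. Choose $\epsilon'<\epsilon$ with $\omega_a(0)-\epsilon'<\delta$. Mix the policies of Lemma 4, with weight $\epsilon'/\beta(a)$, with $u\equiv a$. In the limit, the error is $\epsilon'$ and the distance is at most $\omega_a(0)-\epsilon'$. Lemma 2 gives $L^{\rm fb}_{\epsilon,\delta}\ge\kappa a$. Now let $\omega_a(0)\uparrow\delta+\epsilon$.

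*Strict gain.* Let $a_0=L_{\epsilon,\delta}/\kappa$ and $\lambda=\frac12\min(\epsilon,1-\epsilon)$. For $\epsilon'$ near $\epsilon$, give weight $\lambda$ to the policies of Lemma 4, weight $\epsilon'-\lambda\beta(a)$ to $u\equiv0$, and the remaining weight to $u\equiv a$. In the limit, the error is $\epsilon'$ and the distance is at most
$$(1-\epsilon')\,\omega_a(0)-\lambda\beta(a)\big(1-\omega_a(0)\big).$$
At $(a,\epsilon')=(a_0,\epsilon)$ the first term equals $\delta$, and the subtracted term is bounded away from zero nearby. Lemma 2 therefore applies for some $a>a_0$ and $\epsilon'<\epsilon$. ∎

### E. Proof of Theorem 3

Fix $a,c>0$, and again let $U_t=S_t-a/2$. Define the remaining energy $R_t$ and the power $u_t$ by
$$R_0=a,\qquad U'_t=U_t+R_t,\qquad u_t=-\dot R_t=\rho(t,U_t')-\rho(t,U_t).$$
This is the equation for the gap between two conditioned Brownian motions driven by the same noise. By (9), it has a unique solution on $[0,1)$, with $0<R_t\le a$ and $0\le u_t\le a/\bar t$. For $T<1$, let $u^T$ be the policy $u_t\mathbf 1\{t\le T\}$.

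Since $dU=dS$ and $dU'=dS-u\,dt$, Itô's formula and (8) give
$$d\ln\frac{H(t,U_t)}{H(t,U'_t)}=u\,dS-\frac12u^2\,dt .$$
The ratio starts at one because $H$ is even. Hence the likelihood ratio of $u^T$ is
$$\Lambda_T=\frac{H(T,U_T)}{H(T,U'_T)}. \tag{16}$$

Under $\mathbb P_{u^T}$, the process $U'$ is a Brownian motion started at $a/2$ up to time $T$. It determines $R$ through $\dot R=\rho(t,U'-R)-\rho(t,U')$. We may therefore realize these laws, for all $T$, under one measure $\mathbb P$ for which $U'$ is a Brownian motion on $[0,1]$.

Let $R_1=\lim_{t\to1}R_t$. We claim that
$$R_1=0\quad\text{on }\{|U'_1|>c\}. \tag{17}$$
Otherwise $[U_t,U_t']$ would eventually contain a fixed interval at positive distance from $[-c,c]$. By (9), $u_t$ would then be at least a positive multiple of $1/\bar t$ near $t=1$. This contradicts $\int u\,dt\le a$.

*Covertness.* We have $V(u^T)=\mathbb E_{\mathbb P}(1-1/\Lambda_T)^+$. On $\{U_T>c\}$, (16) gives $\Lambda_T\ge1$. This event therefore contributes
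$$\mathbb P[U_T>c]-\mathbb Q[U_T>c]\le\mathbb P[U'_T>c]-\mathbb Q[U_T>c]\to\omega_a(c).$$
The remaining integrand, $(1-1/\Lambda_T)^+\mathbf 1\{U_T\le c\}$, tends to zero almost surely:

- If $U_1'>c$, then eventually $U_T>c$, by (17).
- If $U'_1<-c$, then eventually $U_T<U'_T<0$, so $\Lambda_T\le1$.
- If $|U_1'|<c$, then $1/\Lambda_T\ge H(T,U_T')\to1$.

By bounded convergence, $\limsup_{T\to1}V(u^T)\le\omega_a(c)$.

*Reliability.* By (16),
$$\mathbb E_{\mathbb P}[R_TH(T,U'_T)]=\mathbb E_{\mathbb P}[U'_TH(T,U'_T)]-\mathbb E_{\mathbb Q}[U_TH(T,U_T)].$$
Let $T\to1$, use (17), and integrate by parts:
$$\mathbb E_{\mathbb P}R_1=\int_{-c}^cx\big(\varphi(x-a/2)-\varphi(x+a/2)\big)\,dx=\int\big(\omega_a-\omega_a(c)\big)^+ .$$
Since $A=a-R_T$, we also have ${\rm err}_N(u^T,a)\le\mathbb E_{\mathbb P}R_T/a+1/N$.

Now take $a<a^*$ close enough to $a^*$ that $\omega_a(0)>\delta$. Then $\int(\omega_a-\delta)^+<\epsilon a$. Choose $c$ with $\omega_a(c)$ slightly below $\delta$, so that $\mathbb E_{\mathbb P}R_1<\epsilon a$. For $T$ close to one and all large $N$, Lemma 2 gives $L^{\rm fb}_{\epsilon,\delta}(N)\ge\kappa a$. Letting $a\uparrow a^*$ completes the proof. ∎

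### F. Proof of Theorem 4

Let $u^0$ be identically $a$ with probability $1-\epsilon$, and zero otherwise. Its likelihood ratio is $\Lambda^0=e^{f_a(S_1)}\ge\epsilon$, and $D(u^0)=d(a)$. As $a\to0$, we have $\Lambda^0=1+(1-\epsilon)aS_1+O(a^2)$ in every $L^q$ with $q<\infty$. Hence $d(a)\sim(1-\epsilon)^2a^2/2$. Applying Lemma 2 with $\epsilon'<\epsilon$ in place of $\epsilon$ in $u^0$, and then letting $\epsilon'\uparrow\epsilon$, proves the asymptotic equivalence. It also shows that $\tilde L_{\epsilon,\delta}>0$.

For the strict gain, put $a=\tilde L_{\epsilon,\delta}/\kappa$. By (7) and continuity, $d(a)\le\delta$. Choose $s$ with $\mathbb Q[S_{1/2}\le s]=1-\epsilon$, and let
$$u^1_t=2a\,\mathbf 1\{t>\tfrac12,\ S_{1/2}\le s\},$$
with likelihood ratio $\Lambda^1$. Both policies have ${\rm err}_1=\epsilon$.

Let $u^\lambda$ give weight $\lambda$ to $u^1$ and $1-\lambda$ to $u^0$. From $x\ln(x/y)\le(x-y)+(x-y)^2/y$ we get
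$$D(u^\lambda)\le d(a)+\lambda\,\mathbb E_{\mathbb Q}[(\Lambda^1-\Lambda^0)f_a(S_1)]+\frac{\lambda^2}\epsilon\,\mathbb E_{\mathbb Q}(\Lambda^1-\Lambda^0)^2 .$$
By Girsanov's theorem, the coefficient of $\lambda$ equals
$$\operatorname{Cov}\big(\mathbf 1\{B_{1/2}\le s\},\ f_a(B_1+a)-f_a(B_1)\big),$$
where $B$ is a Brownian motion. Since $f_a$ is strictly convex, the conditional mean of the second argument given $B_{1/2}$ is strictly increasing. The covariance is therefore negative, and $D(u^\lambda)<\delta$ for some small $\lambda>0$.

By continuity, this remains true when the policies are built with a slightly larger $a$ and a slightly smaller $\epsilon$. Lemma 2 gives $\tilde L^{\rm fb}_{\epsilon,\delta}>\tilde L_{\epsilon,\delta}$. ∎

## Appendix

### A. Proof of Lemma 2

Fix $0<b<a$. It suffices to achieve $\kappa b$.

*Discretization.* Call a policy *simple* if, for some $J$, it equals $u_j(\xi,\Delta_1,\dots,\Delta_{j-1})$ on $(\frac{j-1}J,\frac jJ]$. Here $\Delta_j=S_{j/J}-S_{(j-1)/J}$, and each $u_j$ is bounded and continuous.

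Along dyadic $J$, the $\sigma$-fields generated by such processes increase to the predictable $\sigma$-field. Martingale convergence and the density of continuous functions therefore give uniformly bounded simple policies converging to $u$ in $L^2(dt\otimes\mathbb Q)$. If $u$ does not depend on $S$, they can be chosen not to.

Along this sequence, $A$ and $\ln\mathcal E_1$ converge in probability, and each moment of $\mathcal E_1$ is bounded. So $\mathcal E_1$ and $\Lambda$ converge in $L^2$. Both $V$ and $D$ are continuous under $L^2$ convergence of likelihood ratios. We may thus assume that $u$ is simple, satisfies the strict covertness constraint, and obeys
$$\frac1N\sum_{l=1}^N\mathbb P_u[A\le lb/N]<\epsilon. \tag{18}$$

*Random code.* Use $J$ blocks of length $m=\lfloor n/J\rfloor$, and send zero at the leftover times. Let
$$\Delta^{(n)}_j=\frac1{\sqrt n}\sum_{i\in\text{block }j}g(Y_i),\qquad g(y)=\frac{y^2-1}{\sqrt2}.$$
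The *level* of each time in block $j$ is $u_j=u_j(\xi,\Delta^{(n)}_1,\dots,\Delta^{(n)}_{j-1})$, and its power is $\theta_j=u_j\sqrt{2/n}$. In this appendix, let $A^{(n)}=\frac mn\sum_ju_j$.

Assign time $i$ to packet $l$ if the sum of the levels before time $i$ lies in $[n(l-1)b/N,\ nlb/N)$. Packet $N$ also receives all later times. Draw independent standard normal variables $G_i(l,w)$ for all times $i$, packets $l$ and packet values $w$. At a time $i$ of block $j$ assigned to packet $l$, send $X_i=\sqrt{\theta_j}\,G_i(l,W_l)$.

For now, $(\xi,G)$ is secret common randomness. The receiver can then compute the levels and the assignment.

*Covertness.* Given $\xi$ and $Y^{i-1}$, an output in block $j$ has the density $q_i$ of $\mathcal N(0,1+\theta_j)$. The likelihood ratio $\mathcal E^{(n)}$ of $Y^n$ given $\xi$, relative to pure noise, satisfies
$$\ln\mathcal E^{(n)}=\sum_j\Big[\frac{u_j\Delta_j^{(n)}}{1+\theta_j}+\frac m2\Big(\frac{\theta_j}{1+\theta_j}-\ln(1+\theta_j)\Big)\Big]=\sum_j\Big[u_j\Delta^{(n)}_j-\frac{u_j^2}{2J}\Big]+o(1). \tag{19}$$
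Under pure noise, the remainder tends to zero in probability, uniformly in $\xi$.

Let $\Lambda^{(n)}=\int_0^1\mathcal E^{(n)}d\xi$. By the central limit theorem and the continuity of the $u_j$, the triple $(\mathcal E^{(n)},\Lambda^{(n)},A^{(n)})$ converges in law under pure noise to $(\mathcal E_1,\Lambda,A)$. Each one-symbol factor of $\mathcal E^{(n)}$ has conditional second moment $(1-\theta_j^2)^{-1/2}=1+O(1/n)$. Hence $\mathcal E^{(n)}$ and $\Lambda^{(n)}$ are bounded in $L^2$.

By uniform integrability, the variational distance and the KL divergence of the output converge to $V(u)$ and $D(u)$. For the same reason, under transmission,
$$\limsup_n\mathbb P[A^{(n)}\le lb/N]\le\mathbb P_u[A\le lb/N]. \tag{20}$$

*Decoding.* For each value $w$ of packet $l$, let
$$\imath_l(w)=\sum_{i\text{ assigned to }l}\ln\frac{\varphi\big(Y_i-\sqrt{\theta_{j(i)}}\,G_i(l,w)\big)}{q_i(Y_i)},$$
where $j(i)$ is the block containing $i$. Put $\gamma=\kappa b\sqrt n/N-n^{1/3}$ and $M=\lfloor e^{\gamma-n^{1/3}}\rfloor$. The receiver looks for a unique $w$ with $\imath_l(w)>\gamma$.

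Given the message, the symbols of a wrong value $w$ are independent of $(\xi,Y^n)$, so $\mathbb Ee^{\imath_l(w)}=1$. The probability that some wrong value passes the threshold is at most $Me^{-\gamma}\to0$.

For the true value, a summand in block $j$ has conditional mean $\frac12\ln(1+\theta_j)=\kappa u_j/\sqrt n+O(1/n)$ and conditional variance $\theta_j/(1+\theta_j)=O(n^{-1/2})$. The assignment is predictable, so the centered sum is a martingale with variance $O(\sqrt n)$. On $\{A^{(n)}>lb/N\}$, the conditional means sum to at least $\kappa b\sqrt n/N-O(1)$. By Chebyshev's inequality, packet $l$ is wrong with probability at most $\mathbb P[A^{(n)}\le lb/N]+o(1)$. By (18) and (20), both constraints hold strictly for all large $n$.

*Finite key.* Fix such an $n$, and draw an independent copy of $(\xi,G)$ for each key value. As the number of keys grows, the average error probability converges to that of the random code, by the law of large numbers.

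Given $Y^n$, the output likelihood ratios of the different keys are independent and identically distributed with mean $\Lambda^{(n)}$. They have finite second moment over the draw and pure noise. Indeed, for a fixed message, each one-symbol factor has conditional second moment $\mathbb Ee^{\theta_jG^2}=(1-2\theta_j)^{-1/2}$, which is bounded for large $n$. Their average therefore converges to $\Lambda^{(n)}$ in $L^2(P_{Z^n})$, in probability over the draw. So some draw with finitely many keys satisfies both constraints.

Since $N\ln M/\sqrt n\to\kappa b$, the lemma follows. If the levels do not depend on the outputs, the encoder uses no feedback. ∎

### B. Proof of Theorem 5

The channel enters only through Lemmas 1 and 2. Restrict the output alphabet to the support of $P_0$. Let $\ell_x=P_x/P_0-1$ and $d_x=D(P_x\|P_0)$. The assumptions imply that $0<d_x<\infty$ for $x\neq0$ and that the maximum defining $\kappa$ is finite and attained.

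Rescale a maximizer $\mu$ so that $g=\sum_x\mu_x\ell_x$ has norm one in $L^2(P_0)$. Then $\mathbb E_{P_0}g=0$ and $\sum_x\mu_xd_x=\kappa$. Optimality gives $\kappa+sd_x\le\kappa\|g+s\ell_x\|$ for all $s\ge0$. Differentiating at $s=0$ yields
$$d_x\le\kappa\,\mathbb E_{P_x}g\quad\text{for every }x. \tag{21}$$

*Lemma 1.* At each time, generate an independent potential output for every input letter, and let $Z_i$ be the one for input $0$. Define $S^{(n)}$ and $B^{(n)}$ with the present $g$, and put
$$A^{(n)}=\frac{\sum_id_{X_i}}{\kappa\sqrt n},\qquad\imath=\sum_i\ln\frac{P_{X_i}(Y_i)}{P_0(Y_i)}.$$
The increments $g(Y_i)-g(Z_i)$ and the summands of $\imath$ are almost surely bounded, and they vanish when $X_i=0$. Their conditional means are, respectively, at least $d_{X_i}/\kappa$ by (21), and equal to $d_{X_i}$.

Let $\Gamma$ be either centered sum. Hoeffding's lemma and $\min_{x\ne0}d_x>0$ give $\mathbb E\exp(\pm\lambda\Gamma-C\lambda^2\sum_id_{X_i})\le1$ for a channel constant $C$. With $\lambda=n^{-1/6}$ we obtain (5). The rest of the proof is unchanged.

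*Lemma 2.* Take the $G_i(l,w)$ uniform on $[0,1]$. At level $u_j$, use them to send each $x\ne0$ with probability $u_j\mu_x/\sqrt n$, and $0$ otherwise. The conditional output law is $q_i=(1+u_jg/\sqrt n)P_0$.

A Taylor expansion and the law of large numbers for $g^2$ give the last expression in (19). Each one-symbol factor has conditional second moment $1+u_j^2/n$. The information density of one symbol has conditional mean
$$\frac{u_j}{\sqrt n}\sum_x\mu_xd_x-D(q_i\|P_0)=\frac{\kappa u_j}{\sqrt n}+O(1/n)$$
and conditional variance $O(n^{-1/2})$. For fixed $n$, all likelihood ratios are bounded. These are the only channel properties used in Appendix A. ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[2] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

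[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[4] M. Tahmasbi and M. R. Bloch, "First- and second-order asymptotics in covert communication," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[5] S.-Y. Wang and M. R. Bloch, "Covert MIMO communications under variational distance constraint," arXiv:2102.11336, 2021.

[6] Q. Zhang, L. Zhou, and X. Li, "Exact second-order asymptotics for covert communication over DMCs with variational distance constraints," arXiv:2609.24675, 2026.

[7] C. Bouette, L. Luzzi, and M. Bloch, "Covert capacity of AWGN channels under average error probability," arXiv:2506.14483, 2025.

[8] Y. Polyanskiy, "Channel coding: Non-asymptotic fundamental limits," Ph.D. dissertation, Princeton University, 2010.

[9] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, 1956.

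[10] L. V. Truong, S. L. Fong, and V. Y. F. Tan, "On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities," arXiv:1512.05088, 2015.

[11] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[12] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

[13] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[14] E. Hopf, "The partial differential equation $u_t+uu_x=\mu u_{xx}$," *Comm. Pure Appl. Math.*, vol. 3, 1950.

[15] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, vol. 53, no. 6, 1985.
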